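# Investment Horizons and Indices of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which indices of risk respect the unanimous choices of risk-averse agents and do not depend on the investment horizon. Returns are i.i.d. and bounded below, with a finite positive mean, and indices are homogeneous of degree one. For the decision whether to accept a gamble, only multiples of the Aumann–Serrano index qualify. For the decision how much to invest, the qualifying indices are exactly the monotone homogeneous functions of one explicit family. This family runs from the Aumann–Serrano index to the reciprocal of a CARA agent's optimal holding. Under betweenness, only multiples of its members remain. The main tool is a criterion, exact up to ties for nonlattice returns, for all risk-averse agents to hold more of one long-term investment than of another.

## 1 Introduction

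An index of risk is meant to serve many investors, who differ in their utilities and in how long they invest. Heller and Schreiber (2020) show that differences in utility stop mattering for short-term investments with continuous returns. There the variance-to-mean ratio governs both whether an agent accepts a gamble and how much of it she buys. Many indices reduce to this ratio in the short term, and Heller and Schreiber leave open how to choose among them.

We answer this question for these two decision problems by requiring that the index serve all horizons, as the variance-to-mean ratio does. Together with homogeneity and respect for unanimous choices, this requirement leads to a complete classification.

**Brief Description of the Model.** A gamble $g$ is a one-period additive return that is bounded below, has a finite positive mean, and sometimes loses. The return over $n$ periods, $g_n$, is the sum of $n$ independent copies of $g$. An index $Q$ satisfies *unanimity* for a decision problem if it agrees with every comparison on which all risk-averse agents agree. It is *horizon-free* if $Q(g_n)=Q(g)$, and *homogeneous* if $Q(\lambda g)=\lambda Q(g)$ for $\lambda>0$.

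**Summary of Results.** For $r\in[0,1)$, let $a_r(g)$ be the positive solution of
$$\mathbb E\,e^{-ag}=\mathbb E\,e^{-rag},$$
and let $a_1(g)$ be the minimizer of $\mathbb E\,e^{-ag}$. Put $Q_r=2/((1+r)a_r)$. Then $Q_0$ is twice the Aumann–Serrano index, and $1/Q_1$ is the optimal holding of an agent with constant absolute risk aversion (CARA) equal to one.

Our main result (Theorem 3) concerns capital allocation. An index is homogeneous, is horizon-free and satisfies unanimity if and only if it is a monotone homogeneous function of the profile $(Q_r)_{r\in[0,1]}$. If it also places every mixture of two gambles between them, it is a multiple of a single $Q_r$. For acceptance/rejection, the first three requirements already leave only the multiples of $Q_0$ (Theorem 4).

These classifications follow from statements about actual choices. Suppose that $h$ and $g$ are nonlattice and that $Q_r(h)<Q_r(g)$ for every $r$. Then there are random horizons, one for each asset, at which *every* risk-averse agent holds at least as much of $h$ as of $g$ (Theorem 2). Similarly, for any two gambles, $Q_0(h)<Q_0(g)$ implies second-order stochastic dominance at suitable random horizons. Thus, ties aside, the Aumann–Serrano order is what stochastic dominance becomes when horizons are disregarded.

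Along the way we characterize, up to ties and for nonlattice gambles, when all agents hold more of $h_n$ than of $g_n$ for every large $n$ (Theorem 1).

**Related Literature and Contribution.** Aumann and Serrano (2008) derive their index from a duality axiom that compares agents with different degrees of risk aversion. They observe that the index respects stochastic dominance and is unchanged by dilution and by i.i.d. sums; see also Meilijson (2009). We show that, for homogeneous indices, these properties characterize it. Hart (2011) obtains the Aumann–Serrano and Foster–Hart (2009) orders from comparisons that are uniform in wealth or in utility, within a restricted class of utilities. Our unanimity requirement ranges over all smooth risk-averse utilities.

Shorrer (2014) and Hellman and Schreiber (2018) axiomatize indices for several problems, including generalized Sharpe ratios that measure the value of an optimally scaled investment. Our main result concerns the size of that investment. We are not aware of an earlier classification for this problem, or of an earlier use of the indices $Q_r$ with $0<r<1$.

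Gollier (1995) gives the one-period condition, known as central dominance, under which all risk-averse agents hold more of one asset than of another. Theorem 1 is its long-horizon counterpart. The effect of repetition on choice has been studied since Samuelson (1963). The idea of comparing long i.i.d. sums through their Laplace transforms comes from Aubrun and Nechita (2009) and Mu, Pomatto, Strack and Tamuz (2021, 2024), and the last step in the proof of Theorem 4 is an argument of their kind.

Central dominance raises a further difficulty. It compares functions that change sign, and near the sign change their exponential rates necessarily tie. Theorem 1 resolves this tie, and Theorem 2 supplies a construction that produces the horizons needed to apply it.

Our use of betweenness follows Chew (1983) and Dekel (1986). The resulting functional equation is a relative of the one by which Gerber (1974) characterizes exponential premiums.

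**Structure.** Section 2 sets up the model, and Section 3 introduces the indices $Q_r$. Section 4 states the theorems, and Section 5 concludes. The Appendix contains the formal proofs.

## 2 Model

An *agent* is a pair $(u,w)$, where $w\in\mathbb R$ and $u:\mathbb R\to\mathbb R$ is twice continuously differentiable with $u'>0$ and $u''<0$.

A *gamble* is an integrable random variable $g$ that is bounded below and satisfies $\mu_g:=\mathbb Eg>0$ and $\mathbb P(g<0)>0$. Its maximal loss is $\ell_g=-\operatorname{ess\,inf}g$. We identify gambles with their distributions. A gamble is *nonlattice* if it is not concentrated on a set of the form $c+d\mathbb Z$.

### 2.1 Decision Functions

We use two of the decision functions of Heller and Schreiber (2020).

1. *Acceptance/rejection:* $f_{AR}((u,w),g)$ equals one if $\mathbb Eu(w+g)\ge u(w)$, and zero otherwise.
2. *Capital allocation:* $f_{CA}((u,w),g)$ is the maximizer of $\mathbb Eu(w+\theta g)$ over $\theta\ge0$, and is $\infty$ if there is none.

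Write $h\succeq_{CA}g$ if $f_{CA}((u,w),h)\ge f_{CA}((u,w),g)$ for every agent. Define $\succeq_{AR}$ in the same way.

### 2.2 Horizons

Let $g_n$ be the sum of $n$ independent copies of $g$, with $g_0=0$. A *random horizon* is a bounded random variable $\tau$ with values in $\{0,1,\dots\}$ that is independent of these copies and is not almost surely zero. The agent chooses her position before $\tau$ is realized, and the return per unit is $g_\tau$.

Two operations will suffice. *Repetition* replaces $g$ by $g_n$. *Dilution* replaces $g$ by $p\circ g$, which equals $g$ with probability $p\in(0,1]$ and zero otherwise. Dilution changes no agent's decision in either problem. A *horizon change* of $g$ is the result of finitely many repetitions and dilutions. It always has the form $g_\tau$.

### 2.3 Risk Indices

A *risk index* assigns a number $Q(g)\in(0,\infty)$ to each gamble.

**Definition 1.** A risk index $Q$

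1. satisfies *allocation unanimity* if $h\succeq_{CA}g$ implies $Q(h)\le Q(g)$;
2. satisfies *acceptance unanimity* if $h\succeq_{AR}g$ implies $Q(h)\le Q(g)$;
3. is *homogeneous* if $Q(\lambda g)=\lambda Q(g)$ for all $\lambda>0$;
4. is *horizon-free* if $Q(g_n)=Q(g)$ for all $n\ge1$;
5. satisfies *betweenness* if the index of every probability mixture of $g$ and $h$ lies weakly between $Q(g)$ and $Q(h)$.

The reciprocal of any agent's optimal holding, if that holding is always finite, satisfies 1, 3 and 5. We impose no continuity, and item 4 refers only to deterministic horizons.

To connect with short-term investments, call a family of gambles $(g^t)_{t>0}$ *diffusive*, with parameters $\mu,\sigma>0$, if
$$\lim_{t\to0}\frac{\mathbb Ee^{-ag^t}-1}{t}=-\mu a+\tfrac12\sigma^2a^2\qquad\text{for every }a\ge0 .$$
By Itô's formula, short-term returns on a geometric Brownian price with positive drift are diffusive. So are Itô returns that are bounded below and have bounded continuous coefficients starting from $\mu$ and $\sigma$.

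An index is *short-term consistent* if $Q(g^t)\to\sigma^2/\mu$ along every diffusive family. This is our version of the necessary condition proposed by Heller and Schreiber.

## 3 A Family of Horizon-Free Indices

### 3.1 Result

For $a\ge0$, let $L_g(a)=\mathbb Ee^{-ag}$ and $\Lambda_g=\log L_g$. Both functions are strictly convex, with
$$\Lambda_g(0)=0,\qquad \Lambda_g'(0)=-\mu_g,\qquad \lim_{a\to\infty}\Lambda_g(a)/a=\ell_g .$$
Hence $L_g$ has a unique minimizer $\alpha_g=a_1(g)>0$. For $r\in[0,1)$, the equation $L_g(a)=L_g(ra)$ has a unique positive root $a_r(g)$. Define
$$Q_r(g)=\frac{2}{(1+r)\,a_r(g)},\qquad r\in[0,1].$$
Let $u_r$ be a utility with marginal utility
$$u_r'(x)=\int_0^1e^{-(r+(1-r)s)x}\,ds .$$

**Claim 1.** *For each $r\in[0,1]$:*

1. *$a_r(g)=f_{CA}((u_r,0),g)$. Hence $Q_r$ is homogeneous and satisfies allocation unanimity and betweenness.*
2. *$Q_r(g_\tau)=Q_r(g)$ for every random horizon $\tau$.*
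3. *$Q_r$ is short-term consistent, and the convergence is uniform in $r$.*

*In addition, $Q_0$ satisfies acceptance unanimity.*

### 3.2 Discussion

**The indices differ.** A gamble that pays $\pm1$ with odds $8:5$ has $Q_r=2/\log(8/5)\approx4.26$ for every $r$. A fair coin that pays $2$ or $-1$ has $Q_0\approx4.16$ and $Q_1\approx4.33$. The two ends of the family therefore rank these gambles in opposite ways.

**An ordinal form of the horizon requirement.** One may prefer to require only that the *ranking* of two assets be the same at all horizons. For the indices of interest, this is no weaker.

**Claim 2.** *Let $Q$ be homogeneous and short-term consistent. Suppose that $Q(h)\le Q(g)$ if and only if $Q(h_n)\le Q(g_n)$, for all $g$, $h$ and $n\ge1$. Then $Q$ is horizon-free.*

## 4 Unanimity Across Horizons

### 4.1 Long-Term Capital Allocation

Define the *regret function*
$$\Delta_g(a)=\Lambda_g(a)-\Lambda_g(\alpha_g).$$
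It is the certainty equivalent that a CARA agent with unit risk aversion forgoes by holding $a$ units of $g$ instead of $\alpha_g$. Consider the conditions
$$\alpha_h>\alpha_g,\qquad \Delta_h>\Delta_g\ \text{ on }[0,\alpha_g],\qquad \Delta_h<\Delta_g\ \text{ on }[\alpha_h,\infty),\qquad \ell_h<\ell_g. \tag{1}$$
The middle two say that holding too little is more costly for $h$, while holding too much is more costly for $g$.

**Theorem 1.** *Let $g$ and $h$ be gambles.*

1. *If $h_n\succeq_{CA}g_n$ for infinitely many $n$, then (1) holds with weak inequalities.*
2. *If $g$ and $h$ are nonlattice and (1) holds, then $h_n\succeq_{CA}g_n$ for all sufficiently large $n$.*

The threshold horizon in part 2 is common to all utilities and all wealth levels.

*Sketch of proof.* By Gollier's criterion, we need a multiple of $\mathbb E[h_n;h_n\le x]$ to be at least $\mathbb E[g_n;g_n\le x]$ for all $x$. When $|x|$ is of order $n$, this follows from (1) and large deviations. For bounded $x$, the normalized functions converge to $H(\alpha_hx)$ and $H(\alpha_gx)$, where $H(z)=e^z(z-1)$. The function $H$ increases as $z$ moves away from zero in either direction, which resolves the tie in favor of $h$. ∎

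**Remark 1.** The number $\Delta_g(0)$ is the CARA agent's optimal certainty equivalent. Long-term unanimity about quantities therefore requires $h$ to be at least as valuable as $g$ to that agent. In the short term, the rankings by quantity and by value can conflict.

### 4.2 Changing the Horizon

Condition (1) is demanding. If each asset may have its own horizon, only the profile $(Q_r)$ matters.

**Theorem 2.** *Let $g$ and $h$ be gambles.*

1. *If $h_\tau\succeq_{CA}g_{\tau'}$ for some random horizons $\tau$ and $\tau'$, then $Q_r(h)\le Q_r(g)$ for all $r\in[0,1]$.*
2. *If $g$ and $h$ are nonlattice and $Q_r(h)<Q_r(g)$ for all $r\in[0,1]$, then there are horizon changes $\hat h$ of $h$ and $\hat g$ of $g$ with $\hat h\succeq_{CA}\hat g$.*

*Sketch of proof.* The hypothesis of part 2 implies that (1) holds after $\Delta_h$ is composed with a suitable increasing piecewise linear function. Repetition lets us set the first slope of this function to one. A long repetition followed by a strong dilution then removes its first kink. After finitely many steps the function is the identity, and Theorem 1 applies. ∎

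### 4.3 Main Result

Let $\mathcal C$ be the set of positive continuous functions on $[0,1]$. An *aggregator* is a nondecreasing map $\Phi:\mathcal C\to(0,\infty)$ with $\Phi(\lambda q)=\lambda\Phi(q)$ for all $\lambda>0$.

**Theorem 3.** *Let $Q$ be a risk index.*

1. *$Q$ is homogeneous, is horizon-free and satisfies allocation unanimity if and only if there is an aggregator $\Phi$ such that*
$$Q(g)=\Phi\big(r\mapsto Q_r(g)\big)\qquad\text{for every gamble }g .$$
2. *$Q$ has these three properties and satisfies betweenness if and only if $Q=c\,Q_r$ for some $c>0$ and $r\in[0,1]$.*

The theorem covers all gambles, including lattice ones. Every index in part 1 is automatically invariant to random horizons. After dividing by $\Phi(1)$, it is also short-term consistent and satisfies
$$\min_rQ_r(g)\le Q(g)\le\max_rQ_r(g).$$
So the variance-to-mean ratio emerges from axioms that mention neither means nor variances.

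The theorem also identifies the agents whose own holdings do not depend on the horizon.

**Corollary 1.** *Suppose that $f_{CA}((u,w),g)$ is finite for every gamble $g$. Then $f_{CA}((u,w),g_n)=f_{CA}((u,w),g)$ for all $g$ and $n\ge1$ if and only if*
$$u'(w+x)=C\,u_r'(\lambda x)\qquad\text{for all }x,$$
*for some $C,\lambda>0$ and $r\in[0,1]$. A utility has this property at two distinct wealth levels if and only if it is CARA.*

### 4.4 Acceptance/Rejection

For acceptance decisions, a single index remains even without betweenness.

**Theorem 4.** *Let $g$ and $h$ be gambles.*

1. *If $Q_0(h)<Q_0(g)$, then there is a horizon change $\hat g$ of $g$ such that $h_n$ second-order stochastically dominates $\hat g_n$ for all sufficiently large $n$. Conversely, if $h_\tau\succeq_{AR}g_{\tau'}$ for some random horizons, then $Q_0(h)\le Q_0(g)$.*
2. *A risk index is homogeneous, is horizon-free and satisfies acceptance unanimity if and only if it is a positive multiple of the Aumann–Serrano index $Q_0/2$.*

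**Remark 2.** The proof uses acceptance unanimity only through invariance to dilution and monotonicity in second-order stochastic dominance. Hence the multiples of $Q_0$ are the only indices in Theorem 3 that respect second-order stochastic dominance.

## 5 Conclusion

Acceptance and capital allocation share one index in the short term. They separate once a homogeneous index must respect unanimity and serve all horizons. Acceptance forces the Aumann–Serrano index. Allocation admits the family $Q_r$ and its aggregates, and nothing else. Within the family, stochastic dominance selects $r=0$, and independence of the underlying agent's wealth selects $r=1$.

We have not treated the other two problems of Heller and Schreiber (2020), the optimal certainty equivalent and the risk premium. Dilution changes the values of those decision functions, so our argument does not apply to them. Serially dependent returns and unbounded losses are also outside our analysis.

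## Appendix A: Proofs

### A.1 Preliminaries

Let $F^g_n(x)=\mathbb P(g_n\le x)$, and let
$$I_g(y)=\sup_{a\ge0}\{-ay-\Lambda_g(a)\}.$$
The function $I_g$ is lower semicontinuous. It is finite and continuous on $(-\ell_g,\infty)$, strictly decreasing on $(-\ell_g,\mu_g]$, and zero from $\mu_g$ on. Near zero it is smooth, with $I_g(0)=-\Lambda_g(\alpha_g)$ and $I_g'(0)=-\alpha_g$.

We use the following published results.

**Fact 1.**

1. (Chernoff and Cramér; Dembo and Zeitouni, 1998, Section 2.2.) *For all $y$ and $n$, $F_n^g(ny)\le e^{-nI_g(y)}$. Moreover, $n^{-1}\log F^g_n(ny)\to-I_g(y)$ on $(-\ell_g,\infty)$.* The convergence is locally uniform, because the functions are monotone and the limit is continuous.
2. (Petrov, 1965.) *If $g$ is nonlattice, then uniformly for $y$ in compact subsets of $(-\ell_g,\mu_g)$,*
$$F_n^g(ny)=\frac{(1+o(1))\,e^{-nI_g(y)}}{a(y)\sqrt{2\pi n\,\Lambda_g''(a(y))}},\qquad\text{where }\Lambda_g'(a(y))=-y .$$

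Put $T_g(x)=\mathbb E[g;\,g\le x]$. The next lemma is Gollier's (1995) criterion. We include a proof for our class of gambles.

**Lemma 1.** *$h\succeq_{CA}g$ if and only if $mT_h\ge T_g$ on $\mathbb R$ for some $m>0$.*

*Proof.* Fix an agent and $\theta>0$, and put $k(x)=u'(w+\theta x)$. The derivative of expected utility at $\theta$ is
$$\mathbb E[g\,k(g)]=k(\infty)\mu_g+\int T_g(x)(-k'(x))\,dx. \tag{2}$$
If $mT_h\ge T_g$, this derivative is positive for $h$ whenever it is positive for $g$. Hence $h\succeq_{CA}g$.

Conversely, every bounded positive smooth $k$ with $k'<0$ is the marginal utility of an agent. If $h\succeq_{CA}g$, the convex cone of the pairs $(\mathbb E[gk(g)],\mathbb E[hk(h)])$ therefore misses the quadrant $(0,\infty)\times(-\infty,0)$. By separation, there are $m,m'\ge0$, not both zero, with $m\,\mathbb E[hk(h)]\ge m'\,\mathbb E[gk(g)]$ for all such $k$.

Let $k$ converge boundedly to $\mathbf 1_{(-\infty,x]}$. This gives $mT_h(x)\ge m'T_g(x)$. Both functions are negative at zero and positive for large $x$, so $m$ and $m'$ are both positive. ∎

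Define
$$\Psi_g(a,r)=\mathbb E[g\,u_r'(ag)]=-\int_0^1L_g'\big((r+(1-r)s)a\big)\,ds .$$
This equals $(L_g(ra)-L_g(a))/((1-r)a)$ for $r<1$ and $a>0$, and it equals $-L_g'(a)$ for $r=1$. It is jointly continuous, strictly decreasing in $a$, nonincreasing in $r$, and linear in the distribution of $g$. Its zero in $a$ is $a_r(g)$.

**Lemma 2.** *The map $r\mapsto a_r(g)$ is continuous and nonincreasing. Moreover, $a_r(g^j)\to a_r(g)$ uniformly in $r$ in each of the following cases:*

1. *$g^j$ and $g$ are mixtures of the same finitely many integrable distributions that are bounded below, and the weights converge;*
2. *$g^j\to g$ in $L^1$, with a common lower bound.*

*Proof.* The first statement follows from the properties of $\Psi_g$. In both cases $L'_{g^j}\to L_g'$ locally uniformly on $[0,\infty)$. In the second case this holds because $x\mapsto xe^{-ax}$ is Lipschitz on each half-line $[-\ell,\infty)$, uniformly for bounded $a\ge0$.

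Thus $\Psi_{g^j}\to\Psi_g$ locally uniformly. For small $\varepsilon>0$, the numbers $\Psi_g(a_r(g)\pm\varepsilon,r)$ have opposite signs and are bounded away from zero, uniformly in $r$. The conclusion follows. ∎

### A.2 Proofs of Claims 1 and 2

*Claim 1.* The derivative of $a\mapsto\mathbb Eu_r(ag)$ is $\Psi_g(a,r)$, so its maximizer is $a_r(g)$. Homogeneity and allocation unanimity follow at once. Betweenness follows from the linearity of $\Psi_g$ in the distribution.

Next, $L_{g_\tau}=P(L_g)$, where $P(z)=\mathbb Ez^\tau$ is strictly increasing. This changes neither the roots $a_r$ nor the minimizer $a_1$.

Along a diffusive family, $(L_{g^t}(ra)-L_{g^t}(a))/t$ converges to
$$(1-r)a\big(\mu-\tfrac12(1+r)\sigma^2a\big).$$
Hence $a_r(g^t)\to2\mu/((1+r)\sigma^2)$ for $r<1$. The same holds for $r=1$, because the minimizers of the convex functions $(L_{g^t}-1)/t$ converge to the minimizer of their limit. The convergence is uniform in $r$, since $a_r$ is monotone in $r$ and the limit is continuous.

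Finally, a CARA agent with coefficient $a$ accepts $g$ exactly when $a\le a_0(g)$. So $Q_0$ satisfies acceptance unanimity. ∎

*Claim 2.* Given $g$ and $h$, put $\lambda=Q(g)/Q(h)$. Then $Q(g)=Q(\lambda h)$, and so $Q(g_n)=\lambda Q(h_n)$. Thus $Q(g_n)/Q(g)$ is a constant $c_n$ that does not depend on $g$.

If $(g^t)$ is diffusive with parameters $(\mu,\sigma)$, then $((g^t)_n)$ is diffusive with parameters $(n\mu,\sqrt n\,\sigma)$. The two families have the same variance-to-mean ratio, so $c_n=1$. ∎

### A.3 Proof of Theorem 1

**Part 1.** By Lemma 1, $m_nT_{h_n}\ge T_{g_n}$ for some $m_n>0$ along a subsequence. We first determine the growth rate of $m_n$. Fix a small $\delta>0$.

At $x=0$, Fact 1(1) gives
$$|T_{g_n}(0)|\le n\ell_ge^{-nI_g(0)},\qquad |T_{h_n}(0)|\ge\delta nF^h_n(-\delta n)=e^{-nI_h(-\delta)+o(n)} .$$
At $x=\delta n$, it gives $T_{h_n}(\delta n)\le\delta n\,e^{-nI_h(\delta)}$ and
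$$T_{g_n}(\delta n)\ge\tfrac{\delta n}2\big(F_n^g(\delta n)-F_n^g(\delta n/2)\big)-n\ell_gF_n^g(0)=e^{-nI_g(\delta)+o(n)} .$$
The first pair of bounds limits $m_n$ from above, and the second limits it from below. Letting $\delta\to0$, we obtain
$$n^{-1}\log m_n\to I_h(0)-I_g(0)=\Lambda_g(\alpha_g)-\Lambda_h(\alpha_h).$$

Now apply (2) with $k(x)=e^{-ax}$, where $a>0$:
$$-m_nL_h'(a)L_h(a)^{n-1}\ge-L_g'(a)L_g(a)^{n-1}.$$
Comparing signs gives $\alpha_h\ge\alpha_g$.

For $a<\alpha_g$ both sides are positive, and taking $n$-th roots gives $\Delta_h(a)\ge\Delta_g(a)$. For $a>\alpha_h$ both sides are negative, and taking $n$-th roots of their absolute values gives $\Delta_h(a)\le\Delta_g(a)$. Continuity covers the endpoints, and letting $a\to\infty$ gives $\ell_h\le\ell_g$.

**Part 2.** *Step 1: exponential rates.* Put
$$J_g(y)=I_g(y)-I_g(0)=\sup_{a\ge0}\{-ay-\Delta_g(a)\},$$
and define $J_h$ likewise. We claim that
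$$J_h>J_g\ \text{ on }(-\ell_g,0),\qquad J_h<J_g\ \text{ on }(0,\infty). \tag{3}$$

Let $y\in(-\ell_g,0)$, and let $a$ attain the supremum for $g$. If $a\ge\alpha_h$, then (1) gives $J_h(y)\ge-ay-\Delta_h(a)>J_g(y)$. Otherwise, $J_h(y)\ge-\alpha_hy>-ay\ge J_g(y)$.

Let $y>0$, and let $a$ attain the supremum for $h$. If $a\le\alpha_g$, then (1) gives $J_g(y)\ge-ay-\Delta_g(a)>J_h(y)$. Otherwise, $J_g(y)\ge-\alpha_gy>-ay\ge J_h(y)$. This proves (3).

*Step 2: normalization.* For either gamble, dropping the superscript, put
$$G_n(x)=\frac{F_n(x)}{F_n(0)},\qquad S_n(x)=\int_{(-\infty,x]}z\,dG_n(z)=xG_n(x)-\int_{-\infty}^xG_n(z)\,dz .$$
Thus $S^g_n=T_{g_n}/F^g_n(0)$, and likewise for $h$. By Lemma 1, it suffices to find $\kappa\in[\frac12,1)$ such that, for all large $n$,
$$\kappa\,\alpha_hS_n^h(x)\ge\alpha_gS_n^g(x)\qquad\text{for all }x. \tag{4}$$

Choose $\eta\in(0,\alpha_g)$ with $\alpha_g+\eta<\alpha_h-\eta$. Since $J(y)=-\alpha y+O(y^2)$ near zero, Fact 1(2) gives $G_n(x)\to e^{\alpha x}$ locally uniformly. It also gives a $\delta>0$ such that, for both gambles and all large $n$,
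$$\tfrac12e^{\alpha x-\eta|x|}\le G_n(x)\le2e^{\alpha x+\eta|x|}\qquad\text{for }|x|\le\delta n. \tag{5}$$

The upper bound in (5) holds for $|x|>\delta n$ as well. Indeed, $F_n(x)\le e^{\alpha x}L(\alpha)^n$, while $F_n(0)$ is of order $L(\alpha)^n/\sqrt n$. Dominated convergence now yields
$$\alpha S_n(x)\to H(\alpha x)\quad\text{locally uniformly},\qquad H(z)=e^z(z-1). \tag{6}$$
In particular, there is a constant $C$ such that
$$S_n^h(x)\ge S^h_n(0)+G_n^h(x)-G_n^h(1)\ge G_n^h(x)-C\qquad\text{for }x\ge1. \tag{7}$$

*Step 3: intermediate values of $x$.* For $-\delta n\le x<0$, (5) gives
$$-S_n^h(x)\le2\Big(|x|+\frac1{\alpha_h-\eta}\Big)e^{(\alpha_h-\eta)x},\qquad -S_n^g(x)\ge\tfrac12|x|\,e^{(\alpha_g+\eta)x}.$$
For $1\le x\le\delta n$, (5) and (7) give
$$S_n^h(x)\ge\tfrac12e^{(\alpha_h-\eta)x}-C,\qquad S_n^g(x)\le2x\,e^{(\alpha_g+\eta)x}.$$
Hence there is a $K\ge1$, independent of $n$, such that (4) holds for $K\le|x|\le\delta n$ and every $\kappa\in[\frac12,1]$.

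*Step 4: bounded values of $x$.* Since $H'(z)=ze^z$, we have $H(\alpha_hx)>H(\alpha_gx)$ for every $x\ne0$. Near zero, $H(\alpha_hx)$ is negative, so multiplying it by any $\kappa<1$ increases it strictly. By compactness, some $\kappa\in[\frac12,1)$ therefore satisfies
$$\kappa H(\alpha_hx)>H(\alpha_gx)\qquad\text{on }[-K,K].$$
Fix this $\kappa$. By (6), inequality (4) holds on $[-K,K]$ for large $n$.

*Step 5: large values of $|x|$.* Write $x=ny$. If $y<-\ell_h$, then $S_n^h(x)=0\ge S_n^g(x)$.

If $y\in[-\ell_h,-\delta]$, Fact 1(1) gives, uniformly in $y$,
$$-S_n^h(x)\le n\ell_hG_n^h(x)\le e^{-nJ_h(y)+o(n)},\qquad -S_n^g(x)\ge\delta nG_n^g(x)=e^{-nJ_g(y)+o(n)}.$$
This compact interval lies in $(-\ell_g,0)$. By (3) and lower semicontinuity, $J_h-J_g$ is bounded below on it by a positive constant. So (4) holds there for large $n$.

Finally, let $Y=\max(\mu_g,\mu_h,\delta)$. On $[\delta,Y]$, the function $J_h$ is negative and $J_g-J_h$ is positive, and both are bounded away from zero. By (7), uniformly on this interval,
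$$S^h_n(ny)\ge e^{-nJ_h(y)+o(n)},\qquad S_n^g(ny)\le nY\,G_n^g(ny)\le e^{-nJ_g(y)+o(n)} .$$
For $y\ge Y$, we have $S_n^h(ny)\ge S_n^h(nY)$ and
$$S_n^g(ny)\le n\mu_g/F_n^g(0)=e^{-nJ_g(Y)+o(n)}.$$
This proves (4) for all $x$. ∎

### A.4 Proof of Theorem 2

Part 1 follows from Claim 1, applied to the agents $(u_r,0)$.

For part 2, we construct horizon changes that satisfy (1). Horizon changes preserve the nonlattice property, so Theorem 1 then finishes the proof.

We first record the effect of the two operations. Neither changes $\alpha$. Repetition multiplies $\Delta$ and $\ell$ by $n$. Dilution leaves $\ell$ unchanged and replaces $\Delta$ by
$$\log\big(1+\gamma(e^{\Delta}-1)\big),\qquad \gamma=\frac{pL(\alpha)}{1-p+pL(\alpha)} . \tag{8}$$
Every $\gamma\in(0,1)$ can be obtained by a suitable choice of $p$.

The hypothesis at $r=1$ gives $\alpha_h>\alpha_g$. Put $\mathcal L=[0,\alpha_g]$ and $\mathcal R=[\alpha_h,\infty)$. A *separator* for $(h,g)$ is an increasing piecewise linear bijection $\chi$ of $[0,\infty)$, with finitely many kinks, such that
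$$\chi(\Delta_h)>\Delta_g\ \text{ on }\mathcal L,\qquad \chi(\Delta_h)<\Delta_g\ \text{ on }\mathcal R,\qquad \chi'(\infty)\,\ell_h<\ell_g . \tag{9}$$

The last inequality compares the slopes at infinity. Consequently, the first two inequalities hold with a uniform margin $\eta>0$, and (9) persists when $\chi$ is multiplied by a constant close to one. Condition (1) says that the identity is a separator.

*Step 1: a separator exists.* On $\mathcal R$, both regret functions are strictly increasing. So $\Delta_g=\beta_{\mathcal R}(\Delta_h)$ there, for a continuous increasing function $\beta_{\mathcal R}$ on $[0,\infty)$. It satisfies $\beta_{\mathcal R}(0)>0$ and $\beta_{\mathcal R}(s)/s\to\ell_g/\ell_h$.

On $\mathcal L$, both regret functions are strictly decreasing. So $\Delta_g=\beta_{\mathcal L}(\Delta_h)$ there, for a continuous increasing function $\beta_{\mathcal L}$ on $[s_1,s_2]$, where $s_1=\Delta_h(\alpha_g)>0$ and $s_2=\Delta_h(0)$. Since $\beta_{\mathcal L}(s_1)=0$, we may extend it continuously by zero on $[0,s_1]$.

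Suppose that $\Delta_h(a)=\Delta_h(b)$ with $a\in\mathcal L$ and $b\in\mathcal R$, and put $r=a/b$. Then $b=a_r(h)>a_r(g)$, and therefore $\Delta_g(b)>\Delta_g(a)$. This shows that $\beta_{\mathcal L}<\beta_{\mathcal R}$ on $[0,s_2]$.

On $[0,s_2]$, let $\chi$ be the linear interpolation of $\beta_{\mathcal L}(s)+\varepsilon s$ on a grid. For small $\varepsilon$ and a fine enough grid, $\chi>\beta_{\mathcal L}$ on $[s_1,s_2]$ and $\chi<\beta_{\mathcal R}$ on $[0,s_2]$. Continue $\chi$ beyond $s_2$ with a sufficiently small positive slope. The result is a separator.

*Step 2: making the first slope one.* After multiplying $\chi$ by a constant close to one, its first slope is a rational number $j/j'$. Then $s\mapsto j'\chi(s/j)$ is a separator for $(h_j,g_{j'})$. It has first slope one and the same number of kinks.

If there are no kinks, we are done. Otherwise, relabel this pair as $(h,g)$ and its separator as $\chi$. Let $s_0>0$ be the first kink, so that $\chi(s)=s$ on $[0,s_0]$.

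*Step 3: removing the first kink.* Repeat each gamble $n$ times, and then dilute each so that $\gamma=e^{-ns_0}$ in (8). Each regret function $\Delta$ becomes $n\Theta_n(\Delta)$, where
$$\Theta_n(s)=\frac1n\log\big(1+e^{-ns_0}(e^{ns}-1)\big).$$
We use two properties of this increasing function. First,
$$(s-s_0)^+\le\Theta_n(s)\le(s-s_0)^++\frac{\log2}n . \tag{10}$$
Second, for fixed $\varepsilon>0$ and all large $n$,
$$\Theta_n(s)\le4e^{-n\varepsilon}\,\Theta_n(s')\qquad\text{whenever }0\le s\le s_0-\varepsilon\text{ and }s'\ge s+\varepsilon . \tag{11}$$
To verify (11), it suffices to take $s'=s+\varepsilon\le s_0$. The inequalities $z/2\le\log(1+z)\le z$ on $[0,1]$ then give $n\Theta_n(s)\le e^{n(s-s_0)}$ and $n\Theta_n(s')\ge\frac14e^{n(s'-s_0)}$ for large $n$.

Put $\chi_1(s)=\chi(s_0+s)-s_0$. This function has one kink fewer than $\chi$, and its slopes lie between two positive constants. At a given point, write $A=\Delta_h$ and $B=\Delta_g$, and let $\eta$ be the margin in (9). We check that, for all large $n$,
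$$\chi_1(\Theta_n(A))>\Theta_n(B)\ \text{ on }\mathcal L,\qquad\chi_1(\Theta_n(A))<\Theta_n(B)\ \text{ on }\mathcal R. \tag{12}$$

On $\mathcal L$ we have $\chi(A)\ge B+\eta$, and there are two cases.

- If $B\ge s_0-\eta/2$, then $A>s_0$ and $\chi_1(A-s_0)\ge(B-s_0)^++\eta/2$. Apply (10).
- If $B<s_0-\eta/2$, then $A\ge B+\eta/2$. Apply (11) with $(s,s')=(B,A)$ and $\varepsilon=\eta/2$.

On $\mathcal R$ we have $B\ge\chi(A)+\eta$, and again there are two cases.

- If $A\ge s_0-\eta/2$, then $(B-s_0)^+\ge\chi_1((A-s_0)^+)+\eta/2$. Apply (10).
- If $A<s_0-\eta/2$, then $B\ge A+\eta$. Apply (11) with $(s,s')=(A,B)$ and $\varepsilon=\eta/2$.

All four estimates are uniform in the point, which proves (12).

Both maximal losses have been multiplied by $n$, and $\chi_1'(\infty)=\chi'(\infty)$. Therefore $s\mapsto n\chi_1(s/n)$ is a separator for the new pair, with one kink fewer. Alternating Steps 2 and 3 finitely many times yields a pair that satisfies (1). ∎

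### A.5 Proofs of Theorem 3 and Corollary 1

**Part 1.** By Claim 1, every aggregate of the $Q_r$ has the three properties. Conversely, let $Q$ have them. Unanimity makes $Q$ invariant to dilution, so $Q$ is invariant to all horizon changes.

Suppose that $Q_r(h)<Q_r(g)$ for all $r$. Let $h^\varepsilon$ mix $h$ with the uniform distribution on $[-1,0]$, which receives weight $\varepsilon$. Let $g^\varepsilon$ mix $g$ in the same way with the uniform distribution on $[0,1]$. Then
$$T_{h^\varepsilon}\le(1-\varepsilon)T_h,\qquad T_{g^\varepsilon}\ge(1-\varepsilon)T_g .$$
By Lemma 1, $h\succeq_{CA}h^\varepsilon$ and $g^\varepsilon\succeq_{CA}g$.

For small $\varepsilon$, both mixtures are nonlattice gambles, and Lemma 2 shows that their profiles are still strictly ordered. Theorem 2 therefore gives
$$Q(h)\le Q(h^\varepsilon)\le Q(g^\varepsilon)\le Q(g).$$
Rescaling $h$ and using homogeneity, we conclude that, for all gambles $g$ and $h$,
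$$\frac{Q(h)}{Q(g)}\le\max_{r\in[0,1]}\frac{Q_r(h)}{Q_r(g)} . \tag{13}$$

Define
$$\Phi(q)=\inf_g\Big\{Q(g)\max_r\frac{q(r)}{Q_r(g)}\Big\}.$$
This map is nondecreasing and homogeneous. By (13), it takes the value $Q(h)$ at the profile of $h$. It is positive because each $q\in\mathcal C$ exceeds a positive multiple of that profile.

**Part 2.** By Claim 1, each $cQ_r$ has all four properties. Conversely, let $Q$ have them.

*Step 1: a linear representation.* Consider finitely supported positive measures $v$ with atoms of both signs. Identify $v$ with its normalization, and set $Q(v)=\infty$ if its mean is nonpositive. From (13), Lemma 2 and the properties of $\Psi$, we obtain the following facts.

- $Q$ is continuous in the weights, as a map into $(0,\infty]$. In particular, when the mean tends to zero, $a_0\to0$ and hence $Q\to\infty$.
- Where $Q$ is finite, raising the weight of a gain strictly lowers $Q$, and raising the weight of a loss strictly raises it. The weight of zero is irrelevant.
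- $Q$ tends to zero when the weights of the losses do, because then $a_1\to\infty$.

Fix a finite set $X\subset\mathbb R\setminus\{0\}$ that contains points of both signs. In the open orthant of weights on $X$, the sets $\{Q<1\}$ and $\{Q\ge1\}$ are nonempty convex cones. For pairs of gambles, convexity follows from betweenness. A measure with nonpositive mean has $T\le0$ everywhere, so by Lemma 1 adding it cannot lower $Q$.

The first cone is open, and the two cones partition the orthant. Separation therefore gives a vector $\psi_X$ with $\{Q<1\}=\{\psi_X\cdot v>0\}$. Continuity and strict monotonicity then show that $\{Q=1\}=\{\psi_X\cdot v=0\}$ and that $\psi_X(x)$ has the sign of $x$.

Let $X\subset X'$. A positive vector on $X$ that is orthogonal to $\psi_{X'}$ is a limit of positive vectors on $X'$ that are orthogonal to $\psi_{X'}$. It therefore has $Q=1$. Hence the restriction of $\psi_{X'}$ to $X$ is a positive multiple of $\psi_X$.

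These vectors thus fit together into one function $\psi$, normalized by $\psi(1)=1$ and $\psi(0)=0$. For every finitely supported distribution with atoms of both signs,
$$Q(g)<1\iff\mathbb E\psi(g)>0,\qquad Q(g)=1\iff\mathbb E\psi(g)=0. \tag{14}$$

*Step 2: the function $k(x)=\psi(x)/x$ is nonincreasing on $\mathbb R\setminus\{0\}$.* Let $x<x'$, and take $v$ with $Q(v)=1$ and with atoms at both points. Add $\varepsilon(\delta_x/x-\delta_{x'}/x')$ to $v$, for a small $\varepsilon>0$. This raises the unnormalized function $T$ by $\varepsilon$ on $[x,x')$ and leaves it unchanged elsewhere.

By Lemma 1, the new gamble has $Q\le1$. Then (14) gives $k(x)\ge k(x')$. In particular, $\psi$ is measurable and locally bounded.

*Step 3: a functional equation.* Since $Q(g_2)=Q(g)$, (14) shows that the quadratic form
$$v\mapsto\sum_{x,y}\psi(x+y)\,v(x)v(y)$$
vanishes at all positive vectors with $\psi\cdot v=0$, on any finite support that contains both signs. These vectors form a nonempty open subset of that hyperplane. By polarization, the associated bilinear form vanishes on the whole hyperplane.

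Evaluating it at $\delta_x-\psi(x)\delta_1$ and $\delta_y-\psi(y)\delta_1$ gives
$$\psi(x+y)=\big(\psi(y+1)-\psi(2)\psi(y)\big)\,\psi(x)+\psi(y)\,\psi(x+1).$$
So every translate of $\psi$ lies in the space $V$ spanned by $\psi$ and $\psi(\cdot+1)$.

Every mollification of $\psi$ lies in $V$ as well. The smooth members of $V$ form a finite-dimensional, and hence closed, subspace of $L^1_{\mathrm{loc}}$. Thus $\psi$ agrees almost everywhere with a smooth function. Because $k$ is monotone, it agrees with that function everywhere.

The derivatives of $\psi$ are limits of combinations of translates, so they lie in $V$. Hence $\psi$ solves a second-order linear differential equation with real constant coefficients. Since $\psi(0)=0$ and $\psi>0$ on $(0,\infty)$, the characteristic roots are real, say $-a\le-b$. Therefore
$$k(x)=C\int_0^1e^{-(b+(a-b)s)x}\,ds\qquad\text{for some }C>0.$$

Step 2 forces $b\ge0$, since otherwise $k(x)\to\infty$ as $x\to\infty$. Also $a>0$, since otherwise $\psi(x)=x$ and no gamble would have $Q=1$. Thus $k(x)=Cu_r'(ax)$ with $r=b/a\in[0,1]$.

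By (14), a finitely supported gamble has $Q(g)=1$ exactly when $a_r(g)=a$. Homogeneity gives $Q=a/a_r$ on all such gambles. Every gamble is an $L^1$ limit of finitely supported gambles with a common lower bound. Lemma 2 and (13) therefore extend this equality to all gambles. ∎

**Corollary 1.** Sufficiency follows from Claim 1.

For necessity, the index $Q=1/f_{CA}((u,w),\cdot)$ has the four properties in Theorem 3(2). So the agent's holding equals $a_r/\lambda$ for some $r$ and $\lambda>0$.

Given $x>0>y$, choose the gamble on $\{x,y\}$ for which her holding is one. Its probabilities satisfy both $\mathbb E[gu'(w+g)]=0$ and $\mathbb E[gu_r'(\lambda g)]=0$. Hence the ratio $u'(w+z)/u_r'(\lambda z)$ is the same at $z=x$ and $z=y$. Since $x$ and $y$ are arbitrary, the ratio is constant.

Thus $u'(w+\cdot)$ is proportional to the Laplace transform of the uniform distribution on $[r\lambda,\lambda]$, understood as a point mass when $r=1$. Moving to wealth $w'\ne w$ multiplies this measure by $e^{-s(w'-w)}$. By uniqueness of Laplace transforms, the result is again of the required form only when $r=1$, which is the CARA case. ∎

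### A.6 Proof of Theorem 4

**Part 1.** The converse statement follows from Claim 1. For the direct statement, choose $b$ with $a_0(g)<b<a_0(h)$. By convexity, there is a $c>0$ such that
$$\Lambda_h(a)\le-ca\ \text{ on }(0,b],\qquad \Lambda_g(a)\ge ca\ \text{ on }[b,\infty).$$

Let $\hat g=N^{-2}\circ g_N$. Its mean is $\mu_g/N$ and its maximal loss is $N\ell_g$. Jensen's inequality gives $\Lambda_{\hat g}(a)\ge-a\mu_g/N$ for all $a\ge0$. For $a\ge b$ we also have
$$\Lambda_{\hat g}(a)\ge Nca-2\log N,\qquad \Lambda_h(a)\le\ell_ha .$$
For a sufficiently large fixed $N$, it follows that
$$\Lambda_h<\Lambda_{\hat g}\ \text{ on }(0,\infty),\qquad\mu_h>\mu_{\hat g},\qquad\ell_h<\ell_{\hat g}.$$

Fix $y_0\in(\mu_{\hat g},\mu_h)$. We claim that $I_h>I_{\hat g}$ on $[-\ell_h,y_0]$. For $y<\mu_{\hat g}$, the supremum defining $I_{\hat g}(y)$ is attained at some $a>0$, where $\Lambda_h(a)<\Lambda_{\hat g}(a)$. For $y\in[\mu_{\hat g},y_0]$, we have $I_h(y)>0=I_{\hat g}(y)$.

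By lower semicontinuity, the gap is uniform. Fact 1(1) then gives $F_n^h(x)\le F_n^{\hat g}(x)$ for all $x\le ny_0$ and all large $n$. Integrating yields
$$\mathbb E(x-h_n)^+\le\mathbb E(x-\hat g_n)^+ \tag{15}$$
for these $x$.

Now let $x\ge ny_0$. By Jensen's inequality and the $L^1$ law of large numbers, uniformly in $x$,
$$\mathbb E(x-\hat g_n)^+\ge x-n\mu_{\hat g},\qquad \mathbb E(x-h_n)^+\le(x-n\mu_h)^++o(n).$$
The first bound exceeds $(x-n\mu_h)^+$ by at least $n(y_0-\mu_{\hat g})$. So for large $n$, (15) holds for every $x$. This is second-order stochastic dominance.

**Part 2.** By Claim 1, the multiples of $Q_0$ have the three properties. Conversely, let $Q$ have them. Acceptance unanimity makes $Q$ invariant to dilution and monotone in second-order stochastic dominance. By part 1, $Q_0(h)<Q_0(g)$ implies
$$Q(h)=Q(h_n)\le Q(\hat g_n)=Q(g).$$
Homogeneity then gives $Q(h)/Q(g)\le Q_0(h)/Q_0(g)$ for all gambles $g$ and $h$. Interchanging $g$ and $h$ shows that $Q/Q_0$ is constant. ∎
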